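# A Short Proof of the Characterization of Single Linkage Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Carlsson and Mémoli (2010) showed that three axioms single out single linkage among hierarchical clustering methods on finite metric spaces. We give a self-contained proof of their theorem. Earlier proofs bound an unknown method by single linkage from above and from below, with a separate argument for each bound. We compare two unknown methods with each other, so that one inequality suffices. Its proof uses one ball, one pair of points and one application of the ultrametric inequality. The third axiom, already known to be redundant, is not needed.

**Keywords:** clustering, hierarchical clustering, single linkage, ultrametrics, functoriality

## 1. Introduction

One way to choose among clustering procedures is to list the properties one wants and ask which procedures have them. Kleinberg (2002) found that there may be none: no rule assigning a single partition to each finite metric space is at once scale invariant, rich and consistent.

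The outcome is different when a method may return a nested family of partitions indexed by scale. Carlsson and Mémoli (2010, Theorem 18) ask that such a method leave two-point spaces unchanged, respect distance non-increasing maps, and merge nothing below the smallest interpoint distance. They prove that it must then be single linkage. An older characterization, by different axioms, is due to Jardine and Sibson (1971). Our purpose is to simplify the proof of the theorem of Carlsson and Mémoli.

### 1.1 Earlier Proofs

Let $u$ be the ultrametric produced by a method satisfying the axioms, and let $u^*$ be the one produced by single linkage. The original proof obtains $u\le u^*$ by mapping a two-point space onto each link of an optimal chain. For $u\ge u^*$, it forms a quotient space at each scale, gives it a path metric, bounds its separation and applies the third axiom.

Carlsson, Mémoli, Ribeiro and Segarra (2013; 2016, Corollary 1) showed that the third axiom follows from the other two. The shortest earlier proof known to us comes from specializing their uniqueness theorem for directed single linkage (2014, Theorem 2). It keeps the chain argument for the upper bound, and gets the lower bound by collapsing a two-block partition onto a two-point space.

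### 1.2 The Present Proof

We do not mention single linkage until uniqueness has been proved. Given the outputs $u$ and $v$ of any two methods satisfying the first two axioms, and points $x\ne x'$, we find a single pair $a,b$ with

$$u(x,x')\le u(a,b)\le d(a,b)\le v(x,x').$$

The two methods play interchangeable roles, so $u=v$.

The ingredients have precedents. Maps out of and onto two-point spaces come from the papers just cited. Culbertson, Guralnik and Stiller (2016) also describe single linkage by maps onto two-point spaces. In their Proposition 23 they exchange the roles of two functors to prove uniqueness, assuming that the functors are idempotent contractions with the same image. Our contribution is the inequality above, in which a ball for one method supplies the partition on which the other method is tested.

### 1.3 Organization of the Paper

Notation is fixed in §2 and the clustering methods are defined in §3. The theorem is stated and proved in §4, and §5 compares the proof with its predecessors. The appendix checks, by the same inequality, that the two usual definitions of single linkage agree. No proof relies on a cited result.

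## 2. Background and Notation

All metric spaces are finite and non-empty, and subsets carry the restricted metric. A metric $u$ on $X$ is an **ultrametric** if

$$u(x,z)\le\max\big(u(x,y),u(y,z)\big)\qquad\text{for all }x,y,z\in X. \tag{1}$$

When $X$ has at least two points, $\operatorname{sep}(X,d)$ and $\operatorname{diam}(X,d)$ denote the least and the greatest distance between distinct points. A map $\phi:(X,d_X)\to(Y,d_Y)$ is **distance non-increasing** if $d_Y(\phi(x),\phi(x'))\le d_X(x,x')$ for all $x,x'\in X$.

## 3. Hierarchical Clustering: Formulation

We work in the setting of Carlsson and Mémoli (2010, Definition 11).

**Definition 1** *A hierarchical clustering method $\mathfrak T$ assigns to each finite metric space $(X,d)$ an ultrametric space $\mathfrak T(X,d)=(X,u)$ on the same set.*

By (1), the relation $u(x,x')\le r$ is an equivalence relation for each $r\ge0$. Its classes are the clusters at scale $r$, and these partitions form the dendrogram of $u$.

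**Example 1 (single linkage by chains)** A *chain* from $x$ to $x'$ is a sequence $x=x_0,\dots,x_k=x'$ in $X$ with $k\ge1$. Its *cost* is $\max_i d(x_i,x_{i+1})$. Let $u^*(x,x')$ be the least cost of such a chain.

Clearly $u^*(x,x)=0$. Reversing chains gives symmetry, and concatenating them gives (1). A chain between distinct points has a step between distinct points, and $x,x'$ is itself a chain. Hence

$$0<\operatorname{sep}(X,d)\le u^*(x,x')\le d(x,x')\qquad\text{for }x\ne x'. \tag{2}$$

So $\mathfrak T^*(X,d):=(X,u^*)$ is a hierarchical clustering method.

**Example 2 (single linkage by agglomeration)** Let $\Theta_1$ be the partition of $X$ into singletons. While $\Theta_i$ has more than one block, let $R_i$ be the least distance between points in different blocks. Form $\Theta_{i+1}$ by merging, transitively, all pairs of blocks that realize this distance. Then $0<R_1<R_2<\cdots$, and the process ends with one block.

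Put $u^{\mathrm{SL}}(x,x)=0$. For $x\ne x'$, put $u^{\mathrm{SL}}(x,x')=R_i$, where $\Theta_i$ is the last partition separating $x$ from $x'$. A partition separating $x$ from $z$ separates any $y$ from at least one of them, so (1) holds. We write $\mathfrak T^{\mathrm{SL}}(X,d):=(X,u^{\mathrm{SL}})$.

## 4. The Characterization Theorem

The axioms of Carlsson and Mémoli are the following. Here $u_X$ and $u_Y$ denote the outputs of $\mathfrak T$ on $(X,d_X)$ and $(Y,d_Y)$.

- **(I)** If $X$ has two points, then $u_X=d_X$.
- **(II)** If $\phi:(X,d_X)\to(Y,d_Y)$ is distance non-increasing, then $u_Y(\phi(x),\phi(x'))\le u_X(x,x')$ for all $x,x'\in X$.
- **(III)** $u_X(x,x')\ge\operatorname{sep}(X,d_X)$ whenever $x\ne x'$.

**Theorem 2** *The method $\mathfrak T^*$ satisfies (I), (II) and (III). It is the only hierarchical clustering method on finite metric spaces that satisfies (I) and (II).*

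**Proof** For $\mathfrak T^*$, conditions (I) and (III) follow from (2). Condition (II) holds because a distance non-increasing map sends each chain to a chain of no greater cost.

Now let $u$ and $v$ be the outputs on $(X,d)$ of any two methods satisfying (I) and (II). Fix $x\ne x'$. The ball

$$B=\{y\in X:\ u(x,y)<u(x,x')\}$$

contains $x$ but not $x'$. Choose $a\in B$ and $b\in X\setminus B$ with $d(a,b)$ as small as possible. Then

$$u(x,x')\ \overset{\text{(a)}}{\le}\ u(a,b)\ \overset{\text{(b)}}{\le}\ d(a,b)\ \overset{\text{(c)}}{\le}\ v(x,x'), \tag{3}$$

for the following reasons.

(a) We have $u(x,a)<u(x,x')\le u(x,b)\le\max\big(u(x,a),u(a,b)\big)$, so the maximum is $u(a,b)$.

(b) Apply (I) and (II), for the first method, to the inclusion $\{a,b\}\to X$.

(c) Apply (I) and (II), for the second method, to the map $X\to\{a,b\}$ sending $B$ to $a$ and $X\setminus B$ to $b$. This map is distance non-increasing by the choice of $a,b$, and it sends $x,x'$ to $a,b$.

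Thus $u\le v$. Exchanging the two methods gives $u=v$. ∎

The original theorem also names $\mathfrak T^*$ as agglomerative single linkage. The appendix derives this identification from (3).

**Proposition 3** *On finite metric spaces, $\mathfrak T^{\mathrm{SL}}=\mathfrak T^*$.*

**Remark 4 (Both kinds of map are needed)** The proof of (3) applies (II) to one injection and one surjection. Neither kind suffices alone, even with (III). Consider the two methods that give every pair of distinct points the value $\operatorname{sep}(X,d)$, respectively $\operatorname{diam}(X,d)$. Both satisfy (I) and (III). The first satisfies (II) for injections, since a distance non-increasing injection cannot increase the separation. The second satisfies (II) for surjections, since a distance non-increasing surjection cannot increase the diameter. On $\{0,1,3\}\subset\mathbb R$ they give the pair $0,3$ the values $1$ and $3$, whereas $u^*(0,3)=2$.

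**Remark 5 (Chains and cuts)** Step (c) works for every set $B$ containing $x$ but not $x'$. For the ball, with $u=v=u^*$, equality holds throughout (3). Therefore, for $x\ne x'$,

$$u^*(x,x')=\max_{B:\ x\in B,\ x'\notin B}\ \ \min_{a\in B,\ b\notin B}d(a,b).$$

This is the classical duality between bottleneck paths and cuts (see Edmonds and Fulkerson, 1970). It follows from our proof and is not used in it.

## 5. Discussion

The table compares the uniqueness arguments for a fixed pair $x,x'$. The middle column, like the summary in §1.1, describes the 2014 argument as we recall it, specialized to metric spaces.

| | Carlsson and Mémoli (2010) | Carlsson et al. (2014) | Theorem 2 |
|---|---|---|---|
| Bounds argued separately | two | two | one |
| Optimal chain chosen | yes | yes | no |
| Use of (1) | iterated along the chain | iterated along the chain | once, in (a) |
| Maps constructed | one per link, and a quotient map | one per link, and a collapse | one inclusion and one collapse |
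| Partition used | chain components | two blocks derived from chain costs | a ball and its complement |
| Quotient path metric | yes | no | no |
| Condition (III) | used | not used | not used |

Compared with the original proof, the quotient construction and the chain argument both disappear. The 2014 proof is already short, and there the saving is one of its two halves: the ball that yields one bound also yields the other. In exchange we use the fact that $\mathfrak T^*$ satisfies (I) and (II). This takes two sentences, and any proof of existence and uniqueness must check it anyway.

The same inequality also proves Proposition 3. It thereby replaces the separate route through Proposition 8, Lemma 12 and Corollary 14 of Carlsson and Mémoli (2010). We have not treated the stability and convergence results of that paper, whose proofs do not depend on the characterization.

## Appendix A. Proofs

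**Proof [Proof of Proposition 3]** The derivation of (3) uses only that $u$ is an ultrametric, together with two properties:

- **(P)** $u\le d$, for step (b).
- **(Q)** If $x\in B\subset X$ and $x'\in X\setminus B$, then $v(x,x')\ge\gamma$, where $\gamma=\min\{d(y,z):y\in B,\ z\in X\setminus B\}$, for step (c).

The ultrametric $u^*$ has property (P) by (2). It has property (Q) because every chain from $x$ to $x'$ has a step that leaves $B$.

The ultrametric $u^{\mathrm{SL}}$ has property (P) because $R_i\le d(y,z)$ whenever $\Theta_i$ separates $y$ from $z$. For (Q), note that each initial singleton lies in $B$ or in $X\setminus B$. A step with $R_i<\gamma$ cannot merge a block contained in $B$ with one contained in $X\setminus B$. So after all such steps, each block still lies on one side. The step that unites $x$ and $x'$ therefore has $R_i\ge\gamma$.

Hence (3) holds both for $(u,v)=(u^*,u^{\mathrm{SL}})$ and for $(u,v)=(u^{\mathrm{SL}},u^*)$, which gives $u^*=u^{\mathrm{SL}}$. ∎
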